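\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}^*_{\varphi,n}}
\newcommand{\Ht}{\mathcal{H}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{What Deep, Skinny Neural Networks Can Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson showed that a network with a monotone activation function, and no layer wider than its input, cannot approximate a function with a bounded level component. We replace this obstruction by a stronger one: two points cannot wind around each other while the function stays larger at the first than at the second. For two inputs we prove that this is the only obstruction. This characterizes the continuous functions that such networks approximate, for sigmoid, tanh, softplus, ELU and leaky ReLU activations. In every dimension, the same condition characterizes the approximable nonsingular homogeneous functions, excludes all nondegenerate critical points, and gives the exact best error for every quadratic form on the unit ball. We also show that dimension two is the only one in which the condition suffices for all continuous functions.
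\end{abstract}

\section{Introduction}

To say that an architecture is not universal is to say that at least one function is out of its reach. Someone choosing an architecture for a particular problem needs to know more, namely which functions are out of reach.

Call a network \emph{skinny} if none of its hidden layers is wider than its input. Johnson~\cite{J} proved that skinny networks with monotone activations, whatever their depth, only approximate functions whose level components are unbounded. Much of the later work asks how much extra width restores universality. Here we keep the width fixed and ask for the set of functions that can be approximated.

Think of a function on the plane as a landscape with two hikers on it. Each walks a closed route, and the first must be strictly higher than the second at every moment. Can the arrow from one to the other make a full turn? It can if there is a summit, since one hiker may stand there while the other walks around. This is Johnson's obstruction. It can also happen near a saddle, and even in landscapes with no critical points.

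Our main result, Theorem~\ref{main}, says that skinny networks approximate a continuous function of two variables exactly when no such pair of routes exists. No regularity is assumed of the function or its level sets. The condition makes sense in every dimension, where it remains necessary and comes with a sharp error bound. It is sufficient in every dimension for nonsingular homogeneous functions.

Section~\ref{related} reviews earlier work and Section~\ref{terms} fixes notation. Section~\ref{outline} states the theorem, which is proved in Sections~\ref{height} through~\ref{zigzag}. Section~\ref{examples} works out examples and Section~\ref{conclusion} lists what remains open.

\section{Related Work}\label{related}

Johnson~\cite{J} and, for ReLU, Hanin and Sellke~\cite{HS} used level sets to show that width $n$ is not enough for $n$ inputs. Beise and Dias Da Cruz~\cite{BD} expressed the limitation as a maximum principle. Kuehn, Kuntz and W\"ohrer~\cite{KK,KKW} derived it from the absence of critical points in the network itself, and carried it over to neural ODEs and certain residual networks.

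Ren and Lim~\cite{RL} proved that skinny networks cannot separate two closed manifolds with nonzero linking number. This is the closest antecedent of our necessary condition. We use the same Gauss map, but on arbitrary compact sets of pairs rather than on products. The difference matters, because their condition does not detect the saddle of a quadratic form. Studying embeddings through pairs of distinct points is a classical idea of van Kampen, Shapiro and Wu.

Hwang~\cite{Hw} showed that leaky ReLU networks of width $n$ approximate every diffeomorphism of $\R^n$, which turns questions about narrow networks into questions about embeddings. We use this theorem. Lower bounds on the width needed for vector-valued targets appear in~\cite{Hw,KMP,YZZ} and, most recently, in work of Chu and Weinkove~\cite{CW}. The two-dimensional argument in~\cite{CW}, which builds on Hwang's, already excludes the planar saddle $x_1^2-x_2^2$. These papers exhibit targets that cannot be approximated. We know of no earlier condition on the target itself that is both necessary and sufficient in a dimension $n\ge2$.

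The combinatorial step of our planar proof belongs to the theory of strip planarity~\cite{ADDF}. Fulek~\cite{Fu} characterized strip planar embedded graphs by forbidding trapped vertices and crossing ``caps'' and ``cups''. Lemma~\ref{fold} is essentially the case of trees in his theorem. We give a direct proof of the form we need, using folds in the sense of Stallings.

\section{Terminology and Notation}\label{terms}

Throughout, $n\ge2$ and $\varphi:\R\to\R$ is continuous and monotone. This includes every activation allowed in~\cite{J}. Let $\Net$ be the family of functions
\[
L_k\circ\varphi\circ L_{k-1}\circ\cdots\circ\varphi\circ L_0:\R^n\to\R,
\]
where $k$ is arbitrary, the $L_i$ are affine, $\varphi$ acts coordinatewise, and every hidden layer has dimension at most $n$. A family \emph{approximates} $g$ if, on each compact set, $g$ is a uniform limit of members of the family.

Call $\varphi$ \emph{flexible} if it is a leaky ReLU $\max(s,\beta s)$ with $0<\beta<1$, or if it is twice differentiable at some point $a$ with $\varphi'(a)\varphi''(a)\ne0$. Sigmoid, tanh, softplus and ELU are flexible. ReLU is not.

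A \emph{height function} is the last coordinate $h_n$ of a smooth diffeomorphism $h$ of $\R^n$. We write $\Ht$ for the family of height functions.

A function is \emph{nonsingular homogeneous} if $g(r\theta)=r^du(\theta)$ for $r\ge0$ and $\theta\in S^{n-1}$, where $d>0$ and $u$ is smooth with $0$ as a regular value. Any homogeneous polynomial with no critical point away from the origin is an example. A space is \emph{acyclic} if it has the integral homology of a point.

``Component'' always means connected component. Section~\ref{examples} explains why Johnson's theorem, which is worded with path components, must also be read this way.

\section{Outline of the Main Result}\label{outline}

For distinct $x,y\in\R^n$ put $\gamma(x,y)=(x-y)/|x-y|\in S^{n-1}$.

\begin{definition}
A compact set $K$ of pairs of distinct points is a \emph{winding set} if $\gamma|_K$ is not homotopic to a constant. For $g$ continuous on $A\subset\R^n$, the \emph{winding gap} is
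\[
\omega(g,A)=\sup_K\ \min_{(x,y)\in K}\bigl(g(x)-g(y)\bigr),
\]
where $K$ ranges over the winding sets in $A\times A$. We set $\omega(g,A)=0$ if none of these minima is positive, and then say that $g$ is \emph{unwound} on $A$. If $A$ is not mentioned, it is $\R^n$.
\end{definition}

For $n=2$, being unwound means that $x(t)-y(t)$ has winding number zero for every closed path $(x(t),y(t))$ along which $g(x(t))>g(y(t))$.

\begin{theorem}\label{main}
Let $n\ge2$ and let $\varphi$ be continuous and monotone.
\begin{enumerate}
\item[(a)] If $g$ is continuous on a compact set $A\subset\R^n$, then every $f\in\Net$ satisfies
\[
\max_A|f-g|\ \ge\ \tfrac12\,\omega(g,A).
\]
In particular, every function approximated by $\Net$ is unwound.
\item[(b)] If $\varphi$ is flexible and $n=2$, then $\Net$ approximates a continuous function if and only if that function is unwound. The same holds for functions on a closed round disc.
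\item[(c)] If $\varphi$ is flexible and $g:\R^n\to\R$ is nonsingular homogeneous, the following are equivalent: $\Net$ approximates $g$; $g$ is unwound; the set $\{\theta\in S^{n-1}:g(\theta)\ge0\}$ is acyclic.
\item[(d)] For every $n\ge3$ there is a smooth unwound function that $\Net$ does not approximate.
\end{enumerate}
\end{theorem}

Section~\ref{height} replaces networks by height functions. Part (a) then holds because a diffeomorphism preserves winding sets, while the direction from a lower point to a higher one stays in a hemisphere.

The converses require us to construct embeddings. For (b), Lemma~\ref{cut} replaces the level sets of $g$, which may be wild, by finitely many arcs without creating an obstruction. Lemma~\ref{fold} joins these arcs outside the disc until one remains at each height. For (c), Lemma~\ref{acyclic} completes the level sets of $g$ to balls, and then straightens a thin slab around the singular level. The function in (d) is the height on the complement of a zigzag curve in $S^{n-1}\times\R$.

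\section{Characterizing skinny networks by height functions}\label{height}

The first lemma is Johnson's reduction, in the smooth form used in~\cite{Hw,CW}.

\begin{lemma}\label{reduce}
$\Ht$ approximates every $f\in\Net$.
\end{lemma}

\begin{proof}
Pad all layers, including the output, to dimension $n$ with zero weights, so that $f$ is the last output. Replace $L_i$ by $L_i+t\,\mathrm{id}$, which is invertible for small $t>0$. Mollify $\varphi$ at scale $t$ and add $\pm ts$, with the sign given by the direction of monotonicity. Every layer is now a diffeomorphism, and the composition converges locally uniformly to the padded network as $t\to0$.
\end{proof}

For the reverse direction we use Hwang's theorem~\cite{Hw}: every $C^2$ diffeomorphism of $\R^n$ is approximated by networks of width $n$ whose activations are $s\mapsto\max(s,0)+\beta\min(s,0)$, with $\beta>0$ depending on the layer. Yang, Zhou and Zhou~\cite{YZZ} showed that any one fixed $\beta\ne1$ gives the same closure. We pass to other activations by a flow argument of a kind familiar from control theory; compare~\cite{LLS}.

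\begin{lemma}\label{flex}
If $\varphi$ is flexible, then $\Net$ approximates every height function.
\end{lemma}

\begin{proof}
The results just quoted cover leaky ReLU, so suppose $\varphi'(a)\varphi''(a)\ne0$. Let $\mathcal S$ be the set of maps $\R^n\to\R^n$ approximated by $\varphi$-networks of width $n$. It is closed under composition and locally uniform limits. As $t\to0$,
\begin{equation}\label{taylor}
\frac{\varphi(a+ts)-\varphi(a)}{t\varphi'(a)}=s+t\,\frac{\varphi''(a)}{2\varphi'(a)}\,s^2+o(t),
\end{equation}
locally uniformly in $s$. So a neuron can pass on its input with arbitrarily small error. Hence $\mathcal S$ contains the affine maps and the maps that apply $\varphi$ to one coordinate only.

Let $\mathcal V$ consist of the locally Lipschitz vector fields $V$ such that, on each compact set, the distance from $\mathrm{id}+tV$ to $\mathcal S$ is $o(t)$ as $t\to0$ from either side. Composition shows that $\mathcal V$ is a vector space. It contains any locally Lipschitz field that is a locally uniform limit of its members. It is invariant under push-forward by a smooth diffeomorphism $\Phi$ whenever $\Phi,\Phi^{-1}\in\mathcal S$. By the convergence of Euler's method, the flow of a complete field in $\mathcal V$ lies in $\mathcal S$.

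Affine fields belong to $\mathcal V$, and so does $x_1^2\partial_1$ by~\eqref{taylor}. Linear changes of coordinates give $x_2^2\partial_2$ and $x_1^2(\partial_1+\partial_2)$, hence $x_1^2\partial_2$. Suppose $p=p(x_1)$ is a polynomial with $p\,\partial_2\in\mathcal V$. The flow $x\mapsto x+sp(x_1)e_2$ pushes $x_2^2\partial_2$ and $x_2\partial_1$ forward to
\[
(x_2-sp)^2\partial_2\qquad\text{and}\qquad(x_2-sp)(\partial_1+sp'\partial_2).
\]
Taking coefficients of powers of $s$, we find that $\mathcal V$ contains
\[
p^2\partial_2,\qquad px_2\partial_2,\qquad p'x_2\partial_2-p\,\partial_1.
\]
The polynomials $p$ with $p\,\partial_2\in\mathcal V$ thus form a translation-invariant vector space that contains $x_1^2$ and is closed under squaring. This space contains all polynomials. The last two fields then give $p\,\partial_1\in\mathcal V$ for all $p$.

By the Weierstrass theorem, $\min(x_1,0)\partial_1\in\mathcal V$. Its time-$t$ map applies the leaky ReLU of slope $e^t$ to the first coordinate. Hwang's theorem now puts every smooth diffeomorphism in $\mathcal S$.
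\end{proof}

\begin{lemma}\label{smooth}
Let $n\ne4$ and let $h$ be a topological embedding of a closed round $n$-ball in $\R^n$. Then $h_n$ is a uniform limit of height functions on that ball.
\end{lemma}

\begin{proof}
After precomposing with a dilation of ratio slightly less than one, we may assume that the image of the boundary is bicollared. By Brown's Schoenflies theorem~\cite{Br}, $h$ extends to a homeomorphism of $\R^n$. Every homeomorphism of $\R^n$ is a locally uniform limit of diffeomorphisms when $n\le3$~\cite{Mu} or $n\ge5$~\cite{Co,KS}.
\end{proof}

\begin{lemma}\label{unwound}
Every height function is unwound.
\end{lemma}

\begin{proof}
Suppose $h_n(x)>h_n(y)$ for all $(x,y)\in K$. Then $\gamma\circ(h\times h)$ maps $K$ into an open hemisphere, so it is null-homotopic. The injective maps $x\mapsto(h(tx)-h(0))/t$ join $h-h(0)$ to the linear isomorphism $Dh(0)$. Therefore $\gamma\circ(h\times h)$ is homotopic to $\gamma$ followed by the homeomorphism of $S^{n-1}$ induced by $Dh(0)$. It follows that $\gamma|_K$ is null-homotopic.
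\end{proof}

\section{Characterizing limits in the plane}\label{plane}

A \emph{striped disc} is a closed disc $D$ with finitely many disjoint, properly embedded arcs, called \emph{chords}, and an integer \emph{level} $\lambda$ on each complementary \emph{face}. The levels on the two sides of a chord must differ by one. Every face contains an arc of $\partial D$. The faces and chords are the vertices and edges of a tree $T$. Let $T_{\le c}$ and $T_{\ge c}$ be the subgraphs spanned by the faces of level at most $c$ and at least $c$. We say that a point lies in a subgraph if its face does.

\begin{definition}
A \emph{crossing} consists of integers $a\le b$ and four points $p,q,p',q'$ of $\partial D$, off the chords and in this cyclic order, such that
\begin{itemize}
\item $p,p'$ have level less than $a$ and lie in one component of $T_{\le b}$;
\item $q,q'$ have level greater than $b$ and lie in one component of $T_{\ge a}$.
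\end{itemize}
\end{definition}

\begin{lemma}\label{cut}
If $g$ is continuous and unwound on a closed round disc $D$, then $D$ can be striped so that there is no crossing and $|g-\lambda|<3/4$ on every face.
\end{lemma}

\begin{proof}
For each integer $i$, consider partitions $D=D_i^-\sqcup\Gamma_i\sqcup D_i^+$ with the following properties. The set $\Gamma_i$ is a compact, properly embedded smooth $1$-manifold. The sets $D_i^\pm$ are relatively open and lie on opposite sides of each component of $\Gamma_i$. Finally,
\begin{equation}\label{sides}
\{g\le i+\tfrac14\}\subset D_i^-,\qquad\{g\ge i+\tfrac34\}\subset D_i^+.
\end{equation}
A generic level set near $i+\frac12$ of a smooth approximation to $g$ gives such a partition. Choose one in which $\Gamma_i$ has as few components as possible. This choice has the following consequence.
\begin{quote}
$(\dagger)$ If $\Gamma_i\ne\emptyset$, each component of $D_i^-$ contains a point where $g\le i+\frac14$, and each component of $D_i^+$ contains a point where $g\ge i+\frac34$.
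\end{quote}
Indeed, a component without such a point could be moved to the other side together with the curves that bound it. This would preserve~\eqref{sides} and reduce the number of curves.

There is no circle in $\Gamma_i$. An innermost circle $C$ would bound a component of, say, $D_i^+$. By $(\dagger)$ this component contains a point $x$ with $g(x)\ge i+\frac34>\max_Cg$. As $\{x\}\times C$ is a winding set, this is impossible. The other sign is symmetric.

By~\eqref{sides}, only finitely many $\Gamma_i$ are nonempty, and $D_i^-\cup\Gamma_i\subset D_{i+1}^-$. Take the components of all the $\Gamma_i$ as chords, and give level $k$ to the faces in $D_{k-1}^+\cap D_k^-$. On these faces $|g-k|<3/4$.

Suppose there is a crossing. Join $p$ to $p'$ by a path $\alpha$ in $D_b^-$, and $q$ to $q'$ by a path $\beta$ in $D_{a-1}^+$. Neither path meets the ends of the other, and the ends alternate on $\partial D$. So $\beta(t)-\alpha(s)$ has winding number $\pm1$ as $(s,t)$ runs around the boundary of the parameter square.

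Using $(\dagger)$, prolong both ends of $\alpha$ inside $D_{a-1}^-$ to points where $g\le a-\frac34$. Prolong both ends of $\beta$ inside $D_b^+$ to points where $g\ge b+\frac34$. Since $a\le b$, we still have $\alpha\subset D_b^-$ and $\beta\subset D_{a-1}^+$. The moving ends of each path therefore never meet the other path, and the winding number is unchanged. Now $g<b+\frac34$ along $\alpha$ and $g>a-\frac34$ along $\beta$. Hence $g(\beta(t))>g(\alpha(s))$ on the whole boundary of the square, contradicting the assumption that $g$ is unwound.
\end{proof}

\begin{lemma}[compare~\cite{Fu}]\label{fold}
A striped disc with no crossing has an embedding $h$ in $\R^2$ with $|h_2-\lambda|\le1/2$ on every face.
\end{lemma}

\begin{proof}
We induct on the number of chords. Seen from a face $v$, a chord of $v$ is \emph{ascending} or \emph{descending}, according to the level on its other side. If no face has two chords of the same type, then $T$ is a path with monotone levels. In that case $D$ is a stack of rectangles and the embedding is immediate.

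Otherwise we define \emph{branches}. If $v$ has at least two descending chords, each of them leads to a component of $T_{\le\lambda(v)-1}$. Call this component a branch at $v$. Its \emph{depth} is $\lambda(v)$ minus its lowest level. Define branches and their depths symmetrically when $v$ has at least two ascending chords. Choose a branch whose depth $d$ is least among branches of both types. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that it is reached from a face $v$ of level $k+1$ through a descending chord $e_1$.

Some chord $e_2$ next to $e_1$ in the cyclic order around $v$ is also descending. If not, four chords of $v$ would alternate in type, and boundary points in the four faces beyond them would form a crossing with $a=b=k+1$. Let $u_1,u_2$ be the faces beyond $e_1,e_2$, and let $J$ be an arc of $\partial D$ along $v$ that joins $e_1$ to $e_2$.

Glue a half-disc to $D$ along an arc slightly longer than $J$, and connect the ends of $J$ by an arc through the half-disc. In the resulting striped disc $D'\supset D$, the chords $e_1,e_2$ have become one chord and $u_1,u_2$ have become one face. Levels in $D$ are unchanged. By induction, it suffices to show that $D'$ has no crossing.

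Suppose it has one, and choose one with $a$ as large as possible. The new boundary arc lies in the merged face, so we may slide the four points into $\partial D\cap\partial D'$. Passing from $D$ to $D'$ merges no components of any $T_{\ge c}$, since such a subgraph contains $v$ whenever it contains $u_1$ and $u_2$. It merges components of $T_{\le c}$ only for $c=k$, and then only those of $u_1$ and $u_2$. Because $D$ has no crossing, we must have $b=k$, and one of $p,p'$ must lie in the chosen branch. That point has level at least $k+1-d$ and less than $a$. Thus
\begin{equation}\label{depth}
a+d\ge k+2.
\end{equation}

Next we observe:
\begin{quote}
$(*)$ No component of $T_{\ge a+1}$ contains two points of $\partial D\cap\partial D'$ that have level greater than $k$ and are separated on the boundary by $\{p,p'\}$.
\end{quote}
If $a<k$, two such points would give a crossing of $D'$ with $a$ replaced by $a+1$. If $a=k$, they would give two paths in $D'$ with alternating ends, one through levels at most $k$ and one through levels at least $k+1$. These paths would be disjoint, which is impossible in a disc.

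In particular $q,q'$ lie in different components $C,C'$ of $T_{\ge a+1}$. The path in $T$ from $q$ to $q'$ stays in $T_{\ge a}$. On leaving $C$ it enters a face of level $a$, and it must leave that face through a second ascending chord. So $C$ is a branch, and its depth is at least $d$. By~\eqref{depth}, $C$ contains a boundary point $r$ of level at least $k+2$. Likewise $C'$ contains such a point $r'$. Both lie in $\partial D\cap\partial D'$, because the gluing involved only levels $k$ and $k+1$.

By $(*)$, $r$ is on the same side of $\{p,p'\}$ as $q$, and $r'$ is on the same side as $q'$. The points $r,r'$ lie in one component of $T_{\ge a}$. The points $p,p'$ are joined through $v$ in $T_{\le k+1}$. Thus $p,r,p',r'$ and the integers $a\le k+1$ form a crossing of $D$, a contradiction.
\end{proof}

\section{Characterizing homogeneous limits}\label{homog}

In this section $g(r\theta)=r^du(\theta)$ is nonsingular homogeneous. Put $W_\pm=\{\pm u\ge0\}\subset S^{n-1}$ and $\Sigma=\{u=0\}$.

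\begin{lemma}\label{duality}
If $g$ is unwound, then $W_+$ is acyclic.
\end{lemma}

\begin{proof}
The sets $S^{n-1}\times\{0\}$ and $\{0\}\times S^{n-1}$ are winding sets, so $u$ has a zero and therefore takes both signs. For small $\eta>0$, the set $P=\{u\ge\eta\}$ is a deformation retract of $W_+$, and $Q=\{u\le-\eta\}$ is a deformation retract of $S^{n-1}\setminus P$. The set
\[
K=\{((1-t)p,\,tq):p\in P,\ q\in Q,\ 0\le t\le1\}
\]
is a copy of the join $P*Q$, and $g(x)>g(y)$ on it.

If $W_+$ is not acyclic, there is a nonzero class $\xi\in\tilde H_k(P)$ with coefficients in some field. Alexander duality gives $\zeta\in\tilde H_{n-2-k}(Q)$ whose linking number with $\xi$ in $S^{n-1}$ is nonzero. This linking number is the intersection number of the cones on $\xi$ and $\zeta$ in the unit ball, which up to sign is the degree of $\gamma$ on the cycle $\xi*\zeta$. So $K$ is a winding set, a contradiction.
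\end{proof}

For the converse we need two classical facts.
\begin{itemize}
\item[(F1)] Every smooth integral homology sphere of dimension at least three bounds a compact contractible topological manifold (Kervaire~\cite{Ke}, Freedman~\cite{Fr}).
\item[(F2)] A compact contractible topological manifold of dimension at least four whose boundary is a sphere is a ball. This is the topological Poincar\'e theorem~\cite{Ne,Fr} combined with Brown's theorems~\cite{Br}.
\end{itemize}

\begin{lemma}\label{acyclic}
If $W_+$ is acyclic, then $\Ht$ approximates $g$.
\end{lemma}

\begin{proof}
By Alexander duality $W_-$ is acyclic, and by the Mayer--Vietoris sequence $\Sigma$ is a homology $(n-2)$-sphere. Fix $0<\varepsilon<1$.

\emph{Case $n\le4$.} Here $\Sigma$ is a sphere and $W_+$ is a smooth ball; for $n=4$ this is Alexander's theorem. So there is a smooth isotopy $\psi_\tau$ of $S^{n-1}$, starting at the identity, such that $\psi_1(W_+)$ is the upper hemisphere. The functions $u$ and $(\psi_1)_n$ have the same sign and vanish to first order on $\Sigma$. Hence $u=c\cdot(\psi_1)_n$ with $c$ smooth and positive.

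Choose a smooth $\rho(r,\theta)$ with $\partial_r\rho>0$ that equals $\kappa r$ for $r\le\varepsilon/2$ and $r^dc(\theta)$ for $r\ge\varepsilon$. Interpolation with a monotone cutoff does this when $\kappa>0$ is small. Choose a smooth $\tau(r)\in[0,1]$ that is $0$ near $r=0$ and $1$ for $r\ge\varepsilon/3$. Then
\[
h(r\theta)=\rho(r,\theta)\,\psi_{\tau(r)}(\theta)
\]
is a diffeomorphism: it carries spheres to spheres for $r\le\varepsilon/2$ and rays to rays for $r\ge\varepsilon/3$. We have $h_n=g$ for $r\ge\varepsilon$, and $|h_n-g|\le2\varepsilon^d\max c$ elsewhere.

\emph{Case $n\ge5$.} Multiply $g$ by a positive constant so that $u$ has no critical value in $[-1,1]$. Identify $u^{-1}[-1,1]$ with $\Sigma\times[-1,1]$ so that $u$ is the second coordinate. For $0<s\le1$, the set
\[
B_s=\{x:|x|\le1,\ |g(x)|\le s\}
\]
is a star-shaped topological ball. Its boundary consists of the side $\Sigma\times[-s,s]$ and copies of $W_\pm$ on which $g=\pm s$.

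By (F1), $\Sigma$ bounds a compact contractible manifold. Remove an open coordinate ball from its interior to obtain $Y$, with $\partial Y=\Sigma\sqcup S^{n-2}$. Then $Y$ is simply connected. Excision gives $H^*(Y,S^{n-2})=0$, so $H_*(Y,\Sigma)=0$ by duality. Glue along the side to form
\[
X_s=B_s\cup\bigl(Y\times[-s,s]\bigr),
\]
and extend $g$ to $G:X_1\to[-1,1]$ by the second coordinate. Over $[\varepsilon,1]$ and $[-1,-\varepsilon]$, both $g$ and its restriction to the side are submersions. So over these intervals $G$ is a trivial bundle, with fibres $Z_\pm\cong W_\pm\cup_\Sigma Y$.

The fibres are balls. They are acyclic because $H_*(Z_\pm,W_\pm)=H_*(Y,\Sigma)=0$. By van Kampen's theorem, $\pi_1(Z_\pm)$ is the quotient of $\pi_1(W_\pm)$ by the normal closure of the image of $\pi_1(\Sigma)$. This is also a quotient of $\pi_1(W_+\cup_\Sigma W_-)=\pi_1(S^{n-1})=1$. Hence $Z_\pm$ is contractible with boundary $S^{n-2}$, and (F2) applies.

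The slab $X_\varepsilon$ is a ball as well. It is the union of two simply connected pieces along a connected set, and $H_*(X_\varepsilon,B_\varepsilon)=H_*(Y,\Sigma)=0$. So it is contractible. Its boundary
\[
Z_+\cup\bigl(S^{n-2}\times[-\varepsilon,\varepsilon]\bigr)\cup Z_-
\]
is a sphere, and (F2) applies again.

Start with the identity on $S^{n-2}\times[-\varepsilon,\varepsilon]$. Extend it by coning, first over $Z_\pm$ and then over $X_\varepsilon$, to a homeomorphism $X_\varepsilon\to D^{n-1}\times[-\varepsilon,\varepsilon]$ taking $Z_\pm$ to $D^{n-1}\times\{\pm\varepsilon\}$. Extend level by level over the two trivial bundles. The result is a homeomorphism $h:X_1\to D^{n-1}\times[-1,1]$ with $|h_n-G|\le2\varepsilon$.

Restrict $h$ to a fixed round ball about the origin inside $B_1$ and apply Lemma~\ref{smooth}. As $\varepsilon$ was arbitrary, $g$ is a uniform limit of height functions on this ball. By homogeneity the same holds on every ball.
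\end{proof}

\section{An unwound function that is not a limit}\label{zigzag}

Let $n\ge3$. Fix a great circle in $S^{n-1}$, and let $\theta(s)$ be its point at angle $\arctan s$. The curve
\[
Z=\{(\theta(s),\tfrac12(s^3-3s)):s\in\R\}\subset S^{n-1}\times\R
\]
rises to height $1$, falls to height $-1$, and then rises forever. Since $\theta$ is injective, a compactly supported isotopy makes its height monotone. Rotating each level then makes it a vertical line. This straightening, followed by stereographic projection in each level, identifies $M=(S^{n-1}\times\R)\setminus Z$ with $\R^{n-1}\times\R$. Let $g:M\to\R$ be the original second coordinate.

\begin{lemma}\label{counter}
The function $g$ is unwound, but $\Ht$ does not approximate it.
\end{lemma}

\begin{proof}
\emph{$g$ is unwound.} Write $M^{>c}$ and $M^{<c}$ for the strict superlevel and sublevel sets. For $|c|>1$, straightening shows that both are contractible. For $|c|<1$, each is an open half-space with one unknotted arc removed. It is then homotopy equivalent to a small $(n-2)$-sphere linking the middle strand of $Z$, and the inclusions between such sets are homotopy equivalences. Choose such spheres $\mu_+\subset M^{>0}$ and $\mu_-\subset M^{<0}$ around two different points of $Z$. If they are small enough, a horizontal hyperplane separates them in the straightened coordinates. So $\gamma$ is null-homotopic on $\mu_+\times\mu_-$.

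A compact set of pairs with $g(x)>g(y)$ lies in a finite union
\[
V=\bigcup_{i=1}^r M^{>c_i}\times M^{<c_i},\qquad c_1<\dots<c_r.
\]
We may assume that $c_1<-1$, that $c_r>1$, that no $c_i$ is $\pm1$, and that some $c_i$ is $0$. The union of the first $i$ sets meets the next in $M^{>c_{i+1}}\times M^{<c_i}$, which lies in the $i$th set. Thus $V$ is homotopy equivalent to a chain of double mapping cylinders. After the homotopy equivalences in the chain are collapsed, it reads
\[
\mathrm{pt}\leftarrow\mu_+\times\mathrm{pt}\rightarrow\mu_+\times\mu_-\leftarrow\mathrm{pt}\times\mu_-\rightarrow\mathrm{pt}.
\]
So $V\simeq\mu_+\wedge\mu_-$, and the inclusion of $\mu_+\times\mu_-$ corresponds to the quotient map. A map from this smash product to $S^{n-1}$ is null-homotopic if its pullback to the product is. This follows from the Puppe sequence, because the suspension of $\mu_+\vee\mu_-$ is a homotopy retract of the suspension of $\mu_+\times\mu_-$. Hence $\gamma$ is null-homotopic on $V$.

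\emph{$g$ is not a limit.} Let $N_1,N_2,N_3\cong S^{n-2}\times[-\frac12,\frac12]$ be thin disjoint tubes around the three strands of $Z$ over $|g|\le\frac12$. Put $\mu_j=N_j\cap\{g=0\}$. Let $P\subset\{g=0\}$ be the compact connected region bounded by $\mu_1,\mu_2,\mu_3$, and let $P^\circ$ be $P$ without its boundary. Let $\ell$ be the vertical segment $|g|\le3$ over the point at angle $\pi$ on the great circle. It meets $P^\circ$ and misses the tubes.

Each $\mu_j$ bounds a disc $E_j\subset\{|g|\le2\}$ that crosses $\ell$ exactly once. To build it, follow a thin tube along $Z$ to height $-2$, and cap it off with the large complementary ball in that level.

Suppose $h:M\to\R^n$ is a diffeomorphism with $|h_n-g|<0.1$ on $P$, $\ell$, the $N_j$ and the $E_j$. The slab $\Omega=\{|h_n|<1/4\}$ is simply connected, contains $P$, and misses $\partial N_j$. The component $S_j$ of $N_j\cap\Omega$ containing $\mu_j$ is a connected hypersurface without boundary, closed in $\Omega$. It therefore separates $\Omega$ into two components. Let $O_j$ be the one that does not contain $P^\circ$.

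The $O_j$ are pairwise disjoint. Indeed, for $k\ne j$ the connected set $S_k\cup P^\circ$ misses $S_j$, so it misses $O_j$. Then the connected set $O_j\cup S_j\cup P^\circ$ misses $S_k$, so it misses $O_k$. Since $n\ge3$, the part of $\Omega$ where $|(h_1,\dots,h_{n-1})|>R$ is connected. For large $R$ it misses all the tubes, so it meets at most one $O_j$. Fix $j$ such that $h(O_j)$ is bounded.

Choose a regular value $\tau$ of $h_n|_{N_j}$ with $|\tau|<0.01$, and put $\Pi=\{h_n=\tau\}$. The set $N_j\cap\Pi$ lies in the connected set $N_j\cap\{|g|\le0.11\}\subset\Omega$, so it equals $S_j\cap\Pi$. It is homologous mod $2$ to $\mu_j$ in $N_j$, and it bounds the compact set $\overline{O_j}\cap\Pi$. Thus $E_j$, a chain in $N_j$, and $\overline{O_j}\cap\Pi$ together form a compact mod $2$ cycle of dimension $n-1$, on which $|h_n|<2.1$.

The set $\ell\cap\Pi$ lies in the segment $\ell\cap\{|g|\le0.11\}$. This segment lies in $\Omega$, meets $P^\circ$ and misses $S_j$, so it misses $\overline{O_j}$. Hence $\ell$ crosses the cycle exactly once. But its ends have $|h_n|>2.9$, so both can be joined to infinity without meeting the cycle. This is impossible in $\R^n$.
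\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Let $K\subset A\times A$ be a winding set on which $g(x)-g(y)\ge\delta>0$. If $\max_A|f-g|<\delta/2$, then Lemma~\ref{reduce} gives a height function $h_n$ satisfying the same inequality. Then $h_n(x)>h_n(y)$ on $K$, contrary to Lemma~\ref{unwound}.

(b) Necessity is part (a). Conversely, let $g$ be unwound on a closed round disc $D$. Lemmas~\ref{cut} and~\ref{fold}, applied to $g/\varepsilon$, give an embedding $h:D\to\R^2$ with $|\varepsilon h_2-g|\le5\varepsilon/4$. By Lemmas~\ref{smooth} and~\ref{flex}, $g$ is a uniform limit of networks on $D$. Every compact subset of the plane lies in such a disc.

(c) An approximable $g$ is unwound by (a), and this makes $W_+$ acyclic by Lemma~\ref{duality}. If $W_+$ is acyclic, then $g$ is approximable by Lemmas~\ref{acyclic} and~\ref{flex}.

(d) Combine Lemmas~\ref{counter} and~\ref{reduce}.
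\end{proof}

\section{Examples}\label{examples}

\paragraph{Earlier obstructions.}
Suppose $p$ lies in a bounded component of a level set of $g$. That component is compact, so it has a compact smooth neighborhood whose boundary misses the level set. Some component $C$ of this boundary has nonzero degree around $p$, and $g-g(p)$ has constant sign on $C$. One of the winding sets $C\times\{p\}$ and $\{p\}\times C$ then shows that $g$ is not unwound. So part (a) contains Johnson's theorem. It also contains the obstruction of~\cite{RL}, since the product of two manifolds with nonzero linking number is a winding set.

Path components cannot be used in place of components. Let $F_-$ and $F_+$ be the closures of the regions below and above the graph $x_2=\sin(1/x_1)$, and let $g=\operatorname{dist}(\cdot,F_-)-\operatorname{dist}(\cdot,F_+)$. This function is nondecreasing in $x_2$, so $(x_1,g+\varepsilon x_2)$ is a homeomorphism. By Lemmas~\ref{smooth} and~\ref{flex}, $g$ is approximable for flexible $\varphi$. Yet $\{0\}\times[-1,1]$ is a bounded path component of its zero set.

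\paragraph{Critical points.}
Saddles of every index are excluded along with maxima and minima.

\begin{corollary}
If $\Net$ approximates a $C^1$ function $g$, then $\nabla g/|\nabla g|$ is null-homotopic on every compact set without critical points. In particular, an approximable $C^2$ function has no nondegenerate critical point.
\end{corollary}

\begin{proof}
As $z$ ranges over the compact set, the pairs $(x,y)=(z+t\nabla g(z),z)$ satisfy $g(x)>g(y)$ for some fixed small $t>0$. On these pairs $\gamma=\nabla g/|\nabla g|$, so part (a) applies. On a small sphere around a nondegenerate critical point this map has degree $\pm1$.
\end{proof}

The next corollary shows that the constant in part (a) is optimal in every dimension.

\begin{corollary}
Let $q$ be a quadratic form with eigenvalues $\nu_1,\dots,\nu_n$. For flexible $\varphi$,
\[
\inf_{f\in\Net}\ \max_{|x|\le1}|f(x)-q(x)|=\tfrac12\min_i|\nu_i|.
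\]
The lower bound holds for every continuous monotone $\varphi$.
\end{corollary}

\begin{proof}
Write $q=\sum\nu_ix_i^2$ with $|\nu_n|$ least. If $\nu_n\ne0$, let $B_+$ and $B_-$ be the unit balls of the positive and negative eigenspaces. On $K=\partial(B_+\times B_-)$ the map $\gamma$ is a homeomorphism onto $S^{n-1}$, and $q(x)-q(y)\ge|\nu_n|$. Part (a) gives the lower bound. For the upper bound, $\sum_{i<n}\nu_ix_i^2+\nu_n/2+\varepsilon x_n$ is a height function for each $\varepsilon>0$, and Lemma~\ref{flex} applies.
\end{proof}

For instance, the best error of width-two tanh networks for the product $x_1x_2$ on the unit disc is exactly $1/4$.

\paragraph{An obstruction without critical points.}
The harmonic function $g=e^{x_1}\cos x_2$ has no critical points, and all its level components are properly embedded lines. Let $\alpha$ be the polygonal path through $(0,-\pi)$, $(-1,-\pi)$, $(-1,\pi)$, $(0,\pi)$. Let $\beta$ be the one through $(0,0)$, $(-2,0)$, $(-2,2\pi)$, $(0,2\pi)$. These paths cross once. We have $g\le e^{-1}$ on $\alpha$ with $g=-1$ at its ends, and $g\ge-e^{-2}$ on $\beta$ with $g=1$ at its ends. As in Lemma~\ref{cut}, the boundary of the parameter square gives a winding set. So every network in $\mathcal N^*_{\varphi,2}$ has error at least $(1-e^{-1})/2$ on $\alpha\cup\beta$.

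\section{Conclusion}\label{conclusion}

Bounded level components are one instance of a more general obstruction, carried by pairs of points ordered by the target function. For flexible activations, this obstruction decides approximability for all continuous functions of two variables and for nonsingular homogeneous functions of any number of variables.

Two questions remain open. We have not characterized all approximable functions for $n\ge3$, where part (d) shows that a further condition is needed. Also, while parts (a) and (d) cover ReLU, we have not proved the converses in (b) and (c) for it.

\end{document}
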